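# The Calculus of Complaints: A Decidability Dichotomy for Temkin's Measures of Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An egalitarian theory combines average utility with measures of inequality, and is then tested against principles such as the absence of leveling down. We ask when an algorithm can perform such tests for the nine measures in Temkin's classification, taken per capita and with polynomial weights on utility gaps. Eight of the nine, including the Gini measure, are jointly decidable. They remain so together with Atkinson indices whose exponents are positive rationals, no two of which (equal or distinct) sum to one. The ninth measure is undecidable by itself: no algorithm decides polynomial inequalities among the mean differences $\mathbb E|X-X'|^k$, $k\le 50$. On a bounded utility scale, no algorithm decides whether a polynomial theory in these quantities and the mean levels down, even if the theory satisfies the strict transfer principle and is arbitrarily close to Gini welfare. For inequalities involving twelve distributions on that scale, adding only the cubic mean difference to the decidable family destroys decidability.

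---

Can we tell from the formula of an egalitarian theory whether it ever recommends making someone worse off for nobody's benefit? Can we tell whether it always approves a transfer to the worse-off? If the theory has a counterexample, how complicated must that counterexample be?

These questions arise from the program of Wei ShuAng [17], who argues that ethical theories should be checked formally on all scenarios, since a few thought experiments can conceal their defects. That paper starts from Temkin's table of nine ways to aggregate complaints [16]. It exhibits ranking reversals for several statistical measures, characterizes the Gini and Atkinson families, and finds the exact Gini penalty at which leveling down begins. A sequel [18] removes a regularity assumption from the Gini characterization. The first paper also conjectures a fundamental distinction between the Gini index and other measures, and leaves open how far the plurality of measures can be unified.

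The present paper determines how far the program of formal checking extends across Temkin's table. We normalize complaints per capita and apply polynomial weights to each utility gap.

* Eight of the nine measures admit one common decision procedure, which also covers Atkinson indices with positive rational exponents, no two summing to one. It decides leveling down, the transfer principle and reversal under rescaling, for all population sizes at once (Theorem 1).
* The ninth, weighted complaints relative to all those better off, has an undecidable theory of polynomial inequalities (Theorem 2).
* On a bounded scale, leveling down and the transfer principle are undecidable for polynomial theories built from the ninth measure and the mean. There is no computable bound on the size of the smallest instance of leveling down (Theorem 3 and Corollary 2).
* For inequalities involving twelve distributions on a bounded scale, the threshold is exact. Linear and quadratic weights on pairwise gaps belong to the decidable family, and adding the cubic weight makes it undecidable (Theorem 4).

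Section 1 gives two examples, and Section 2 sets up the framework. Section 3 proves the positive result. Sections 4 and 5 prove the impossibility results. Related work is discussed where it is used.

## 1 Motivating Examples

### 1.1 Small Populations Can Mislead

Let $\mu$ be mean utility and $G$ the Gini coefficient. By the No Leveling Down Theorem of [17], the evaluation $\mu(1-\lambda G)$, with $\lambda\ge0$, is nondecreasing in each of $n$ utilities exactly when $\lambda\le n/(n-1)$. With $\lambda=1.001$, it passes every test involving at most 1001 people and fails in every larger population.

Here a formula reveals what small scenarios miss. A pluralist, who combines several measures, needs a replacement for that formula.

### 1.2 Inequality Measures Can Count

Write $\Delta_k=n^{-2}\sum_{i,j}|x_i-x_j|^k$, and for utilities in $(0,1]$ put
$$
\sigma_1=1-6\Delta_1+6\Delta_2,\qquad \sigma_2=1-30\Delta_2+60\Delta_3-30\Delta_4. \tag{1}
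$$
These quantities are continuous in the distribution and unchanged by replicating the population. They appear to have no access to whole numbers.

Section 5 shows, however, that $\sigma_2\ge\sigma_1^2$ always holds, and that equality is possible exactly when $\sigma_1=1/N^2$ for a positive integer $N$. It is attained by the ladder $(1/N,2/N,\dots,1)$. Thus four inequality measures suffice to single out the integers.

## 2 Egalitarian Theories as Finite Formulas

### 2.1 Formal set-up

The utility scale $J$ is either $(0,1]$ or $(0,\infty)$. A **profile** is a vector $x\in J^n$ for some $n\ge1$. Let $X,X'$ be the utilities of two people drawn independently, with replacement. Write
$$
a=\min_i x_i,\qquad b=\max_i x_i,\qquad M_\rho=\mathbb E X^\rho,\qquad \mu=M_1,\qquad \Delta_k=\mathbb E|X-X'|^k .
$$
We use the same notation for expectations under a compactly supported probability measure $\nu$. The Gini coefficient is $G=\Delta_1/(2\mu)$. The Atkinson index with exponent $\rho$ is $1-M_\rho^{1/\rho}/\mu$.

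A set or function is **semialgebraic** if it is defined by a first-order formula over the ordered field of real numbers, with rational coefficients. Rational powers of positive numbers are semialgebraic functions.

**Definition 1 (Theory).** A theory is an evaluation $W=\Phi(S_1,\dots,S_l)$, where the $S_i$ are statistics of the profile and $\Phi$ is semialgebraic. We require $\Phi$ to be continuous on the region where $a,b$ and the $M_\rho$ are positive and the other statistics are nonnegative. The theory is **polynomial** if $\Phi$ is a polynomial with rational coefficients.

**Definition 2 (Three tests).** All comparisons below are between profiles of the same size.

1. $W$ **levels down** if $W(x)>W(y)$ for some $x,y$ with $x_i\le y_i$ for all $i$.
2. $W$ satisfies the **transfer principle** if it never decreases under a positive transfer from a better-off to a worse-off person that does not reverse their order. The principle holds **strictly** if $W$ always increases.
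3. $W$ has a **scale reversal** if $W(x)>W(y)$ and $W(tx)<W(ty)$ for some $t>0$ and profiles $x,y,tx,ty$.

### 2.2 Temkin's Classification

Temkin measures a complaint relative to the best-off (BO), the average (AVE), or all those better off (ATBO). Complaints are aggregated by maximin, by an additive principle (AP), or by a weighted additive principle (WAP). See [3, 5] for treatments in economics.

Let a **weight** be a polynomial $\varphi$ of degree at least two, with nonnegative rational coefficients and $\varphi(0)=0$. Our formalization is as follows.

| | BO | AVE | ATBO |
|---|---|---|---|
| Maximin | $b-a$ | $\mu-a$ | $\mu-a$ |
| AP | $b-\mu$ | $\mathbb E(\mu-X)_+$ | $\mathbb E(X'-X)_+=\Delta_1/2$ |
| WAP | $\mathbb E\varphi(b-X)$ | $\mathbb E\varphi((\mu-X)_+)$ | $\mathbb E\varphi((X'-X)_+)$ |

In the last cell, each better-off person generates a separate complaint, weighted by its size. The measures in that cell have the same rational linear span as $\Delta_1,\Delta_2,\dots$, a family studied axiomatically by Ebert [6]. Applying the weight to a person's summed complaint gives a different family, which we do not treat.

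**Definition 3 (Elementary statistics).** A finite list of statistics is **elementary** if it is drawn from
$$
a,\quad b,\quad \Delta_1,\quad \mathbb E(\mu-X)_+^k\ \ (k=1,2,\dots),\quad M_\rho\ \ (\rho\in R),
$$
where $R$ is a finite set of positive rationals such that
$$
\rho+\rho'\ne1\qquad\text{for all }\rho,\rho'\in R. \tag{2}
$$

Positive integers can always be added to $R$. Hence the measures in the first eight cells are polynomials in elementary statistics. So are the variance and every $\Delta_k$ with $k$ even.

### 2.3 Logical Preliminaries

We use three published results.

* **(T)** There is an algorithm that decides first-order sentences about the ordered field of real numbers (Tarski [15]).
* **(H9)** No algorithm decides whether an integer polynomial in nine variables has a zero in nonnegative integers (Matiyasevich; see Jones [9]).
* **(H11)** No algorithm decides whether an integer polynomial in eleven variables has a zero in integers (Sun [14]).

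**Lemma 1 (Rounding).** *From $p\in\mathbb Z[z_1,\dots,z_r]$ one can compute an integer polynomial $K_p(T)$, at least $2$ for $T\ge1$, with the following property. If $t\in[0,T-1]^r$, $|p(t)|<1/2$, and $\operatorname{dist}(t_i,\mathbb Z)<1/K_p(T)$ for all $i$, then the integer point nearest to $t$ is a zero of $p$.*

*Proof.* Let $e$ be the degree of $p$, and let $L$ be one plus $e$ times the sum of the absolute values of its coefficients. Then $\sum_i|\partial p/\partial z_i|\le LT^e$ on $[0,T]^r$. Take $K_p(T)=2LT^e$. By the mean value theorem, $|p|<1$ at the nearest integer point. ∎

## 3 Decidability of the Gini–Atkinson Family

### 3.1 Background

For a fixed population size, (T) decides all three tests. The difficulty is the quantifier over population sizes.

For integer moments alone, their limiting joint range is semialgebraic, so polynomial inequalities among them are decidable; see Acevedo, Blekherman, Debus and Riener [1, Theorem 6.5]. We need the joint range with the Gini measure, whose extremal distributions need not have finite support. The proof uses least-squares projection onto monotone functions, a device going back to Moriguti [11].

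### 3.2 The Joint Range of Moments and the Gini Measure

Fix $R$ satisfying (2), with $1\in R$. Put $s=|R|$ and $m(\nu)=(M_\rho(\nu))_{\rho\in R}$. Let $\mathcal P[a,b]$ be the weakly compact set of probability measures on $[a,b]$.

**Lemma 2 (Joint range).** *The set*
$$
\{(a,b,m(\nu),\Delta_1(\nu)):\ 0<a\le b,\ \nu\in\mathcal P[a,b]\}
$$
*is semialgebraic, and a defining formula can be computed from $R$.*

*Proof.* If $F$ is the distribution function of $\nu$, then
$$
\Delta_1(\nu)=2\int_a^bF(1-F)\,dt .
$$
Thus $\Delta_1$ is continuous and concave in $\nu$. A nonempty fiber $\{\nu:m(\nu)=m\}$ is compact and convex, so $\Delta_1$ maps it onto an interval $[g_-(m),g_+(m)]$. For an empty fiber put $g_-=+\infty$ and $g_+=-\infty$. It suffices to express $g\ge g_-(m)$ and $g\le g_+(m)$ by formulas in $a,b,m,g$.

**Step 1: The lower boundary.** By Bauer's principle [2], the concave function $\Delta_1$ attains its minimum at an extreme point of the fiber. Such a measure has at most $s+1$ support points. Otherwise there would be $s+2$ disjoint sets of positive measure. Some nontrivial linear combination of the restrictions to these sets would have zero mass and zero moments. Adding and subtracting a small multiple of it would contradict extremality.

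Hence $g\ge g_-(m)$ holds exactly when some measure with at most $s+1$ atoms has moments $m$ and $\Delta_1\le g$. This is a first-order condition on the atoms and their masses.

**Step 2: Duality for the upper boundary.** The function $g_+$ is proper, concave and upper semicontinuous. It is therefore the infimum of its affine majorants [13, Section 12]. So $g\le g_+(m)$ holds exactly when
$$
\text{for every }\lambda\in\mathbb R^s\text{ there is }\nu\in\mathcal P[a,b]\text{ with }\ g+\lambda\cdot m\le\Delta_1(\nu)+\lambda\cdot m(\nu). \tag{3}
$$
Put $\Lambda(t)=\sum_\rho\lambda_\rho t^\rho$ and $q=(2-\Lambda')/4$. Integration by parts gives
$$
\Delta_1(\nu)+\lambda\cdot m(\nu)=\Lambda(b)+2\int_a^bq^2\,dt-2\int_a^b(F-q)^2\,dt. \tag{4}
$$

**Step 3: Boundedly many pieces suffice.** The derivative $q'$ is a combination of at most $s$ powers. By Descartes' rule it vanishes identically or has at most $s-1$ positive zeros. Hence $[a,b]$ splits into at most $s$ intervals on which $q$ is monotone. On one such interval $(l,r)$, put $u=F(l+)$ and $v=F(r-)$.

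If $q$ is nondecreasing there, replace $F(t)$ by the point of $[u,v]$ nearest to $q(t)$.

If $q$ is nonincreasing, let $I_t$ be the closed interval with endpoints $F(t)$ and $q(t)$. For $t<t'$ we have $F(t)\le F(t')$ and $q(t)\ge q(t')$, so $I_t$ meets $I_{t'}$. Each $I_t$ also meets $[u,v]$. Compact intervals that meet pairwise have a common point. Replace $F$ on $(l,r)$ by such a point.

Neither replacement increases $|F-q|$ anywhere. Both are nondecreasing and stay in $[u,v]$, so the result agrees almost everywhere with a distribution function. By (4), we may therefore restrict (3) to functions $F$ with at most $3s$ pieces, each constant or equal to $q$.

**Step 4: The formula.** Such a function is described by finitely many breakpoints and constants, and a choice of type for each piece. Being nondecreasing with values in $[0,1]$ is a first-order condition on these data.

The integrands in (4) are now piecewise combinations of $1$, $t^{\rho-1}$ and $t^{\rho+\rho'-2}$. By (2), none of these is $t^{-1}$. Their antiderivatives are thus rational multiples of rational powers, and (3) becomes a first-order formula. Every step is effective. ∎

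Complaints relative to the average also require truncated moments. Write
$$
H_k(c,\nu)=\int(c-t)_+^k\,\nu(dt).
$$

**Lemma 3 (Cutting at reference levels).** *Suppose $\{1,\dots,d\}\subset R$. For every $l$, the set of tuples*
$$
\Bigl(a,b,c_1,\dots,c_l,\ m(\nu),\ \Delta_1(\nu),\ \bigl(H_k(c_i,\nu)\bigr)_{i\le l,\,k\le d}\Bigr),
$$
*with $0<a\le b$, $c_i>0$ and $\nu\in\mathcal P[a,b]$, is semialgebraic, with a computable defining formula.*

*Proof.* Treat each ordering of $a,b,c_1,\dots,c_l$ separately. The $c_i$ cut $[a,b]$ into at most $l+1$ consecutive closed intervals. The measures in $\mathcal P[a,b]$ are exactly the mixtures $\sum_jw_j\nu_j$, where $\nu_j$ is any probability measure on the $j$th interval. Then $m(\nu)=\sum_jw_jm(\nu_j)$ and
$$
\Delta_1(\nu)=\sum_jw_j^2\Delta_1(\nu_j)+2\sum_{i<j}w_iw_j\bigl(\mu(\nu_j)-\mu(\nu_i)\bigr).
$$
On each interval, $(c_i-t)_+^k$ equals either $0$ or $(c_i-t)^k$. So $H_k(c_i,\nu)$ is a polynomial in $c_i$, the $w_j$ and the integer moments of the $\nu_j$. Apply Lemma 2 to each $\nu_j$. ∎

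### 3.3 The Decision Theorem

**Theorem 1 (Decidability of elementary theories).** *On either scale $J$, there is an algorithm which, given an elementary list of statistics, decides:*

1. *whether a given finite system of strict rational polynomial inequalities in the statistics of finitely many profiles has a solution;*
2. *whether a given theory built from the list levels down, whether it satisfies the transfer principle, and whether it has a scale reversal.*

*Proof.* Enlarge $R$ to contain the required integers.

**Step 1: Generalized profiles.** Call $(a,b,\nu)$ a generalized profile if $a\le b$ lie in $J$ and $\nu\in\mathcal P[a,b]$. Its minimum and maximum are declared to be $a$ and $b$, and its other statistics are computed from $\nu$.

Every profile is a generalized profile. Conversely, take $n$ equally spaced quantiles of $\nu$ and add one person at each of $a$ and $b$. As $n\to\infty$, the statistics of this profile converge to those of $(a,b,\nu)$.

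A finite system of strict inequalities between continuous functions of the statistics therefore has a solution in profiles exactly when it has one in generalized profiles. Lemma 3, with $c_1=\mu$, turns the latter question into a sentence decided by (T). This proves part 1.

The same argument decides scale reversal. Rescaling by $t$ multiplies each statistic by a rational power of $t$, and replication makes two population sizes equal.

**Step 2: Leveling down.** Suppose $x\le y$ and $W(x)>W(y)$. Duplicate both profiles, and raise the coordinates one at a time. Some step lowers $W$. Hence there are a background profile with distribution $\nu$, a share $w\in(0,1)$, and levels $c<c'$ in $J$ such that
$$
W\bigl((1-w)\nu+w\delta_c\bigr)>W\bigl((1-w)\nu+w\delta_{c'}\bigr). \tag{5}
$$
Conversely, suppose (5) holds for a generalized background $(a,b,\nu)$ and a real $w\in(0,1)$. Here the first mixture has minimum $\min(a,c)$ and maximum $\max(b,c)$, and similarly for the second. Approximating the background as in Step 1, and $w$ by rationals, gives a finite instance of leveling down.

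The statistics of the two mixtures are semialgebraic functions of $w$ and the tuple in Lemma 3, with cuts at $c$, $c'$ and the two means. For $\Delta_1$, this uses
$$
\int|c-t|\,\nu(dt)=2H_1(c,\nu)+\mu(\nu)-c.
$$
Thus (T) decides whether (5) has a solution.

**Step 3: Transfers.** Replace $\delta_c$ and $\delta_{c'}$ in (5) by
$$
\tfrac12(\delta_c+\delta_{c'})\quad\text{and}\quad\tfrac12(\delta_{c+h}+\delta_{c'-h}),\qquad 0<h\le(c'-c)/2 .
$$
A violation of the transfer principle gives a solution, after duplication to make the background nonempty. Conversely, a generalized solution has a finite approximation. That approximation is a sequence of individual transfers, one of which lowers $W$. Apply Lemma 3 with six cuts, and then (T). ∎

*Remark.* Condition (2) excludes, in particular, $\rho=1/2$. It was used only to avoid logarithms in Lemma 2. Without it, the same proof produces sentences about the real exponential field. These are decidable if Schanuel's conjecture holds [10].

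## 4 Impossibility Theorems for Weighted Complaints

### 4.1 Background

Hatami and Norine [7] used Hilbert's tenth problem to prove that inequalities among graph densities are undecidable. Related theorems hold for unnormalized power sums and symmetric functions [1, 4]. Those sums change when a population is replicated, and their per-capita versions are decidable [1]. Our measures are already per capita, so the integers must come from another source.

We obtain them as frequencies. Consider a distribution on $[0,1]$ whose density is a constant plus twelve small waves. The $\Delta_k$ can detect whether each wave completes a whole number of periods. The amplitudes of the waves then store the parameters needed to state this condition as a single polynomial inequality.

The Bernoulli identity used below is classical and underlies the diaphony of [19]. Passing from approximate periodicity to exact integer solutions follows Richardson [12].

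### 4.2 Analytical Preliminaries

Let $\nu$ be a compactly supported probability measure on $\mathbb R$. Put
$$
\hat\nu(n)=\mathbb E e^{-2\pi inX},\qquad y_n=(2\pi n)^{-2},\qquad \beta_k=\frac{\mathbb E B_{2k}(|X-X'|)}{(2k)!},
$$
where $B_{2k}$ is the Bernoulli polynomial and $k\ge1$. Each $\beta_k$ is a rational affine combination of $\Delta_1,\dots,\Delta_{2k}$. Recall that
$$
\frac{B_{2k}(t)}{(2k)!}=2(-1)^{k+1}\sum_{n\ge1}y_n^k\cos2\pi nt\quad(0\le t\le1),\qquad B_{2k}(t+1)-B_{2k}(t)=2k\,t^{2k-1}.
$$
Since $\mathbb E\cos2\pi n(X-X')=|\hat\nu(n)|^2$, these identities give
$$
\beta_k=2(-1)^{k+1}\sum_{n\ge1}|\hat\nu(n)|^2y_n^k+\tau_k,\qquad
\tau_k=\sum_{j\ge1}\frac{\mathbb E(|X-X'|-j)_+^{2k-1}}{(2k-1)!}\ge0. \tag{6}
$$
If $\nu$ is supported in $[0,1]$, every $\tau_k$ vanishes.

For $\omega\in\mathbb R^{12}$ and $I\subset\{1,\dots,12\}$, define $c_{I,k}$ and $\Gamma_I$ by
$$
y\prod_{j\in I}(1+\omega_j^2y)^2=\sum_{k=1}^{25}c_{I,k}y^k,\qquad \Gamma_I=\sum_{k=1}^{25}c_{I,k}\beta_k .
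$$
Let $D$ be $\Gamma_I$ for the full index set, and let $A_j$ be $\Gamma_I$ with only $j$ omitted. These are rational polynomials in $\omega$ and $\Delta_1,\dots,\Delta_{50}$. Finally, put
$$
\delta_j=\inf_{n\ge1}|1-\omega_j^2y_n|.
$$

**Lemma 4 (Frequency test).**

1. *For all $\nu$, $\omega$ and $j$, we have $A_j\ge0$ and $D\ge\delta_j^2A_j$.*
2. *Suppose $\nu$ is supported in $[0,1]$, and its nonzero Fourier coefficients at positive integers occur exactly at twelve distinct integers $n_1,\dots,n_{12}$. If $\omega_j=2\pi n_j$ for all $j$, then $D=0$ and every $A_j>0$.*

*Proof.* By (6),
$$
\Gamma_I=2\sum_{n\ge1}|\hat\nu(n)|^2\,y_n\prod_{j\in I}(1-\omega_j^2y_n)^2+\sum_kc_{I,k}\tau_k .
$$
Every term is nonnegative. Adding $j$ to $I$ multiplies each term of the first sum by at least $\delta_j^2$, and does not decrease any $c_{I,k}$. Also $\delta_j\le1$, since $y_n\to0$. This proves part 1.

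In part 2, all terms of $D$ vanish. Exactly one term of $A_j$ survives, the one with $n=n_j$, and it is positive. ∎

### 4.3 Encoding a Diophantine Equation

**Proposition 1 (Encoding).** *From $p\in\mathbb Z[z_1,\dots,z_9]$ one can compute a rational polynomial $P$ in $\Delta_1,\dots,\Delta_{50}$ such that:*

1. *if $p$ has no zero in nonnegative integers, then $P\ge0$ for every compactly supported probability measure on $\mathbb R$;*
2. *if $p$ has such a zero, then some measure with a positive continuous density on $[0,1]$ satisfies $P<0$ and $\Delta_1+\Delta_2=1/2$.*

*Proof.* **Step 1: Real parameters.** For $w\in\mathbb R$ and $u\in\mathbb R^9$, define
$$
t_j=j+\sum_{1\le i\le j-3}u_i^2,\qquad \omega_j=wt_j\quad(1\le j\le12),\qquad T=t_{12}.
$$
Thus $t_1=1$ and $u_i^2=t_{i+3}-t_{i+2}-1$. Put
$$
C=\bigl(12\,T K_p(T)\bigr)^2,\qquad \Pi=(w-6)^2+4p(u_1^2,\dots,u_9^2)^2 .
$$
We claim that if $p$ has no zero in nonnegative integers, then
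$$
C\sum_j\delta_j^2+\Pi\ge1\qquad\text{for all }w,u. \tag{7}
$$

First note that for $\xi\ge0$ and every integer $n\ge1$,
$$
\operatorname{dist}(\xi,\mathbb Z)\le2\xi\,|1-\xi^2/n^2|. \tag{8}
$$
For $n\le2\xi$, this follows from $|\xi-n|\le n|1-\xi^2/n^2|$. For $n>2\xi$, the right side is at least $\xi$.

Suppose (7) fails. Put $\delta=\max_j\delta_j$ and $v=w/(2\pi)$. Since $|w-6|<1$, we have $1/2<v<3/2$. Applying (8) to $v$ and to $vt_j$ gives
$$
|v-1|\le3\delta,\qquad \operatorname{dist}(vt_j,\mathbb Z)\le3T\delta .
$$
Hence $\operatorname{dist}(t_j,\mathbb Z)\le6T\delta$, and
$$
\operatorname{dist}(u_i^2,\mathbb Z)\le12T\delta<1/K_p(T).
$$
Also $|p(u_1^2,\dots,u_9^2)|<1/2$. Lemma 1 gives a zero in nonnegative integers, which proves the claim.

**Step 2: An inequality with parameters.** Define the rational polynomial
$$
Q(\Delta;w,u)=C\,D\sum_j\prod_{i\ne j}A_i+(\Pi-1)\prod_iA_i .
$$
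By Lemma 4,
$$
Q\ge\Bigl(C\sum_j\delta_j^2+\Pi-1\Bigr)\prod_iA_i .
$$
If $p$ has no zero, (7) shows that $Q\ge0$ for every measure and all $w,u$.

**Step 3: Reading the parameters from the distribution.** Put
$$
e_1=\Delta_1+\Delta_2-\tfrac12,\qquad e_k=\Delta_{2k}-\frac1{(k+1)(2k+1)}\quad(2\le k\le12).
$$
All twelve vanish at the uniform distribution on $[0,1]$. Choose an even integer $\ell$ greater than the total degree of $Q$ in $(w,u)$, and set
$$
P=e_2^{\ell}\;Q\Bigl(\Delta;\ \frac{e_3}{e_2},\ \frac{e_4}{e_2},\dots,\frac{e_{12}}{e_2}\Bigr).
$$
This is a polynomial, and it vanishes when $e_2=0$. Step 2 proves part 1.

**Step 4: Constructing the counterexample.** Let $z$ be a zero of $p$ in nonnegative integers. Take $u_i=\sqrt{z_i}$ and $w=2\pi$. The numbers $n_j=t_j$ are distinct positive integers. For small $\alpha\in\mathbb R^{12}$ and $\gamma\in\mathbb R$, consider the positive density
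$$
1+\sum_{j=1}^{12}\bigl(\alpha_j\cos2\pi n_jt+\gamma\sin2\pi n_jt\bigr),\qquad 0\le t\le1 .
$$
The vector $e=(e_1,\dots,e_{12})$ is a polynomial function of $(\alpha,\gamma)$ that vanishes at the origin. At the origin,
$$
\frac{\partial\Delta_k}{\partial\alpha_j}=\frac4{k+1}I_{k+1}(n_j),\qquad I_m(n)=\int_0^1t^m\cos2\pi nt\,dt .
$$
Integration by parts gives $I_0=I_1=0$ and
$$
I_m=my_n-m(m-1)y_nI_{m-2}\qquad(m\ge2).
$$
Consequently $\partial e_k/\partial\alpha_j=f_k(y_{n_j})$, where $f_k$ is a polynomial of degree exactly $k$ without constant term. In particular, $f_1(y)=8y$. The Jacobian is an invertible triangular matrix times the Vandermonde matrix $(y_{n_j}^k)$, so it is invertible.

Apply the inverse function theorem to $(\alpha,\gamma)\mapsto(e,\gamma)$. For all small $\gamma>0$, there is a small $\alpha$ with
$$
e(\alpha,\gamma)=\gamma\,(0,1,2\pi,u_1,\dots,u_9).
$$
For this density $e_1=0$, and the ratios in Step 3 equal the chosen $w,u$. Since $\gamma\ne0$, part 2 of Lemma 4 applies. Therefore
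$$
P=\gamma^\ell\bigl((2\pi-6)^2-1\bigr)\prod_jA_j<0 .\qquad\blacksquare
$$

**Theorem 2 (Impossibility for weighted complaints).** *On either scale $J$, no algorithm decides whether a given rational polynomial in $\Delta_1,\dots,\Delta_{50}$ is nonnegative on all profiles. The same holds for the ratio-invariant indices $\Delta_k/\mu^k$, $k\le50$.*

*Proof.* The measure in part 2 of Proposition 1 is a weak limit of profiles in $(0,1]$. Thus $P$ is negative on some profile exactly when $p$ has a zero in nonnegative integers. Apply (H9).

The ratio-invariant indices are the mean differences of $X/\mu$, so part 1 applies to them. If $Y$ has the distribution in part 2, then $X=(1+Y-\mathbb EY)/2$ takes values in $(0,1)$, and $X/\mu$ has the same mean differences as $Y$. ∎

**Corollary 1 (Dichotomy for Temkin's table).** *Fix a set of cells in the table of Section 2.2. The validity on all profiles of inequalities $P\ge0$, where $P$ is a rational polynomial in measures from those cells, is decidable if and only if the set omits WAP+ATBO.*

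*Proof.* Combine part 1 of Theorem 1 with Theorem 2. ∎

### 4.4 No Leveling-Down

An arbitrary polynomial need not express an egalitarian view. Following [17], such a view should at least count both more utility and less inequality as good. We now show that these commitments do not restore decidability.

**Theorem 3 (Leveling down and transfers are undecidable).** *Let $J=(0,1]$, fix a rational $\eta>0$, and consider polynomial theories $W=\Phi(\mu,\Delta_1,\dots,\Delta_{50})$.*

1. *No algorithm decides whether $W$ levels down. This remains true when $W$ is guaranteed to increase strictly under equal gains for everyone, to satisfy the strict transfer principle, and to obey $|W-\mu(1-G)|\le\eta$ on all profiles.*
2. *No algorithm decides whether $W$ satisfies the transfer principle, even when $W$ is guaranteed to increase strictly in each utility.*

*Proof.* **Step 1: Marginal effects.** On the region $x_1\le\dots\le x_n$, each statistic is a polynomial in $x$. For $i<j$, write
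$$
r_i=\frac{i-1/2}{n},\qquad d_{ij}=(x_j-x_i)+(r_j-r_i),\qquad \partial_i=n\frac{\partial}{\partial x_i},\qquad \nabla_{ij}=\partial_i-\partial_j .
$$
A gain for one person, or a transfer, traces a segment through finitely many ordered regions. Along it, the derivative of $W$ is a positive multiple of $\partial_iW$ or $\nabla_{ij}W$, respectively, at the current ranks. It therefore suffices to control these quantities.

We have $\partial_i\mu=1$, $\partial_i\Delta_1=2(2r_i-1)$, and
$$
\partial_i\Delta_k=2k\,\mathbb E\bigl[|x_i-X|^{k-1}\operatorname{sgn}(x_i-X)\bigr]\qquad(k\ge2).
$$
Hence $0\le\Delta_k\le1$, $|\partial_i\Delta_k|\le2k$ and $|\nabla_{ij}\Delta_k|\le4k^2d_{ij}$ for all $k\ge1$.

Take $P$ from Proposition 1. By the chain rule, we can compute a positive rational multiple $f$ of $P(2\Delta_1,2^2\Delta_2,\dots,2^{50}\Delta_{50})$ such that, for all population sizes,
$$
|f|\le\tfrac1{20},\qquad|\partial_if|\le\tfrac1{20},\qquad|\nabla_{ij}f|\le\tfrac1{20}d_{ij}.
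$$
Define also
$$
\theta=\mu-\tfrac12,\qquad \psi=\theta-\tfrac1{40}\bigl(2\Delta_1+4\Delta_2-\tfrac12\bigr).
$$
Then $|\theta|,|\psi|\le1$. Since $\partial_i\Delta_2=4(x_i-\mu)$,
$$
\tfrac12\le\partial_i\psi\le\tfrac32,\qquad\nabla_{ij}\psi\ge\tfrac15d_{ij}.
$$

If $p$ has no zero in nonnegative integers, then $f\ge0$ everywhere. If it has one, let $Y$ have the distribution in part 2 of Proposition 1. The variable $(1+Y-\mathbb EY)/2$ takes values in $(0,1)$ and has $\theta=\psi=0$ and $f=f_*<0$. Its quantiles give profiles $x^{(n)}$ with $n$ distinct entries, along which
$$
(\theta,\psi,f)\longrightarrow(0,0,f_*). \tag{9}
$$

**Step 2: An egalitarian theory.** Put $\varepsilon=\min(1,\eta/11)$ and
$$
V=\theta f^3+\psi f^4+\psi^3+(\theta+\psi)^3,\qquad W=\mu-\tfrac12\Delta_1+\varepsilon V .
$$
Since $|V|\le11$, we have $|W-\mu(1-G)|\le\eta$.

Regard $V$ as a polynomial in $\theta,\psi,f$, and put $Z=\theta^2+\psi^2+f^4$. Its partial derivatives satisfy
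$$
\begin{aligned}
V_\theta&=f^3+3(\theta+\psi)^2\ge f^3,\\
V_\psi&=f^4+3\psi^2+3(\theta+\psi)^2\ge Z,\\
|V_f|&=|3\theta f^2+4\psi f^3|\le4Z .
\end{aligned}
$$
The middle inequality holds because $2\theta^2+6\theta\psi+5\psi^2\ge0$. It follows that
$$
\nabla_{ij}V\ge\bigl(\tfrac15-\tfrac4{20}\bigr)Zd_{ij}=0,\qquad
\partial_iV\ge f^3+\bigl(\tfrac12-\tfrac4{20}\bigr)Z\ge f^3 .
$$
Moreover,
$$
\partial_iW=2(1-r_i)+\varepsilon\,\partial_iV .
$$
Thus $\nabla_{ij}W\ge2(r_j-r_i)>0$, and the strict transfer principle holds. The derivative of $W$ under equal gains is the average of the $\partial_iW$, which is at least $1-|f|^3>0$. All the guarantees in part 1 hold, whatever $p$ is.

**Step 3: Leveling down detects a zero.** If $p$ has no zero, then $f\ge0$. Every $\partial_iW$ is then positive, and $W$ does not level down.

If $p$ has a zero, then along (9) we have $2(1-r_n)=1/n\to0$ and $V_f\to0$. Hence
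$$
\limsup_{n\to\infty}\partial_nW(x^{(n)})\le\varepsilon\bigl(f_*^3+\tfrac32f_*^4\bigr)<0 .
$$
For large $n$, slightly harming the best-off person raises $W$. Part 1 follows from (H9).

**Step 4: The transfer principle.** Now take $U=\psi f^3+\psi^3$ and $\widetilde W=\mu+U$. Then
$$
\partial_i\widetilde W\ge1-\tfrac32|f|^3-\tfrac3{20}f^2>0 .
$$
If $f\ge0$, then
$$
|U_f|=3|\psi|f^2\le\tfrac32(\psi^2+f^4)\le\tfrac32U_\psi,
$$
and so $\nabla_{ij}\widetilde W\ge(\frac15-\frac3{40})U_\psi d_{ij}\ge0$.

If $p$ has a zero, then along (9),
$$
\limsup_{n\to\infty}\frac{\nabla_{1n}\widetilde W}{d_{1n}}\le\frac{f_*^3}{5}<0 .
$$
Thus $\widetilde W$ satisfies the transfer principle exactly when $p$ has no zero. ∎

**Corollary 2 (No bound on thought experiments).** *Among the theories in part 1 of Theorem 3:*

1. *no computable function of $\Phi$ bounds the number of distinct utility levels needed to exhibit leveling down when it occurs;*
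2. *if ZFC is consistent, some theory does not level down, although ZFC cannot prove this.*

*Proof.* A pair $x\le y$ using at most $k$ levels is described by at most $k^2$ pairs of levels and their population shares. By continuity the shares may be taken real, so (T) decides whether there is such an instance. A computable bound on $k$ would contradict Theorem 3.

An instance of leveling down can be chosen rational, and is then verifiable in ZFC. If part 2 failed, we could decide leveling down by searching simultaneously for an instance and for a proof that none exists. ∎

## 5 The Cubic Threshold

The measures $\Delta_1$, $\Delta_2$ and $\Delta_4$ are covered by Theorem 1. We now show that $\Delta_3$ is enough to destroy its first conclusion.

The main step is the inequality announced in Section 1.2. It is a one-sided inequality between a periodic function and its derivatives, in the tradition of [8], and comparison with a parabola is the classical method. What we need in addition is a remainder that measures distance from the integers.

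### 5.1 The Ladder Inequality

**Lemma 5 (Ladder inequality).** *For every profile in $(0,1]$, the quantities in (1) satisfy $0<\sigma_1\le1$ and*
$$
\sigma_2-\sigma_1^2\ \ge\ \frac{\sigma_1^3}{25}\,\operatorname{dist}\bigl(\sigma_1^{-1/2},\mathbb Z\bigr)^2 .
$$
*The ladder $(1/N,\dots,N/N)$ has $\sigma_1=N^{-2}$ and $\sigma_2=N^{-4}$.*

*Proof.* **Step 1: A periodic potential.** Regard the profile as a measure $\nu$ on $\mathbb R/\mathbb Z$. Let $z$ be the continuous periodic function with mean zero and $z''=\nu-1$. Its derivative has slope $-1$ between the atoms and jumps upward at each atom. Parseval's identity and (6) give
$$
\sigma_1=12\beta_1=12\int_0^1z'^2,\qquad \sigma_2=-720\beta_2=720\int_0^1z^2 .
$$
Thus $\sigma_1>0$. Also $\sigma_1\le1$, since $\Delta_2\le\Delta_1$. For the ladder, $\hat\nu(n)$ is $1$ when $N$ divides $n$ and $0$ otherwise, so (6) gives the stated values.

Put $h=\sqrt{\sigma_1}$. Then
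$$
\sigma_2-\sigma_1^2=\int_0^1\bigl(720z^2-24h^2z'^2+h^4\bigr)\,dt. \tag{10}
$$

**Step 2: Comparison on a monotone arc.** The circle splits into finitely many maximal arcs on which $z$ is strictly monotone. Each joins a local maximum to a local minimum. At a local maximum $z'=0$, since $z'$ can only jump upward.

Parametrize an arc by the distance $s\in[0,L]$ from its maximum $z_0$, and put $v=z_0-z$. Then $v'\ge0$, $v''=1$ between atoms, and $v'$ jumps downward at atoms. So $v'^2-2v$ starts at zero and never increases.

Put $\xi=\sqrt{2v}$ and $c=\xi(L)$. We obtain $v'\le\xi$ and $0\le\xi'=v'/\xi\le1$. Therefore $c\le L$, and
$$
\int_0^Lz^2\,ds\ge\int_0^c\bigl(z_0-\xi^2/2\bigr)^2d\xi\ge\frac{c^5}{45},\qquad
\int_0^Lv'^2\,ds\le\int_0^c\xi^2\,d\xi=\frac{c^3}3 .
$$
The constant $1/45$ comes from minimizing over $z_0$. The arc thus contributes to (10) at least
$$
16c^5-8h^2c^3+h^4L=c(4c^2-h^2)^2+h^4(L-c)\ \ge\ 0 .
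$$

In particular, we may define $\zeta\ge0$ by $\sigma_2-\sigma_1^2=\zeta^2h^6$. Write $\alpha_j=2c_j/h$ for the $j$th arc. The lengths of the arcs sum to one, so
$$
\Bigl(\frac2h-\sum_j\alpha_j\Bigr)+\sum_j\alpha_j(\alpha_j^2-1)^2\le2h\zeta^2, \tag{11}
$$
and both terms on the left are nonnegative.

**Step 3: Counting the arcs.** We must prove $\operatorname{dist}(1/h,\mathbb Z)\le5\zeta$. This is immediate if $\zeta\ge1/10$, so assume $\zeta<1/10$.

Call an arc long if $\alpha_j\ge1/2$, and short otherwise. The number $k$ of long arcs is at most $4/h$. From (11) and the Cauchy–Schwarz inequality,
$$
\sum_{\rm short}\alpha_j^2\le\sum_{\rm short}\alpha_j\le4\zeta^2,\qquad
\sum_{\rm long}|\alpha_j-1|\le\sum_{\rm long}|\alpha_j^2-1|\le\sqrt{k\cdot4h\zeta^2}\le4\zeta .
$$
The total rise of $z$ equals its total fall, and the height of an arc is proportional to $\alpha_j^2$. The numbers of long rising and long falling arcs therefore differ by at most $4\zeta+4\zeta^2<1$. Hence they are equal, and $k$ is even. Finally,
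$$
|2/h-k|\le2\zeta^2+4\zeta^2+4\zeta\le5\zeta,
$$
so $1/h$ is within $5\zeta/2$ of the integer $k/2$. ∎

### 5.2 Undecidability at Degree Three

**Theorem 4 (Cubic threshold).** *Let $J=(0,1]$. No algorithm decides whether a given rational polynomial in the values of $\Delta_1,\Delta_2,\Delta_3,\Delta_4$ at twelve profiles is always nonnegative. If $\Delta_3$ is omitted, the problem is decidable for any number of profiles.*

*Proof.* The second statement is a case of Theorem 1. For the first, take $p\in\mathbb Z[z_1,\dots,z_{11}]$ and put
$$
q(t_0,\dots,t_{11})=\prod_{\epsilon\in\{\pm1\}^{12}}p(\epsilon_1t_1-\epsilon_0t_0,\ \dots,\ \epsilon_{11}t_{11}-\epsilon_0t_0).
$$
This polynomial is even in each variable. It has a zero in positive integers exactly when $p$ has an integer zero.

For twelve profiles indexed by $0\le i\le11$, put $t_i=(\sigma_1^{(i)})^{-1/2}\ge1$ and $T=1+\sum_it_i^2$. Consider
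$$
\Theta=25K_q(T)^2\sum_i\frac{\sigma_2^{(i)}-(\sigma_1^{(i)})^2}{(\sigma_1^{(i)})^3}+4q(t)^2-1 .
$$
Only even powers of the $t_i$ occur. Multiplying by a sufficiently high power of $\prod_i\sigma_1^{(i)}>0$ therefore gives a polynomial of the required kind with the same sign.

If $\Theta<0$, Lemma 5 gives $|q(t)|<1/2$ and $\operatorname{dist}(t_i,\mathbb Z)<1/K_q(T)$ for every $i$. By Lemma 1, $q$ has a zero in positive integers. Conversely, if $(N_0,\dots,N_{11})$ is such a zero, the ladders of these sizes give $\Theta=-1$. Apply (H11). ∎

## 6 Conclusion

Temkin's nine measures, as formalized here, divide into eight and one. A pluralist may combine the first eight with the Atkinson indices allowed by (2), through any continuous semialgebraic formula, and a single algorithm will test the result on all populations. For these theories, the formal checking proposed in [17] can be carried out in full for the three tests we consider.

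Once pairwise complaints receive general polynomial weights, no such algorithm exists for leveling down or for transfers on a bounded scale. Thought experiments cannot fill the gap, since no computable bound limits the size of the first instance of leveling down. The Gini measure has a distinguished position in this division: it is a pairwise measure that moments do not determine, it belongs to the decidable family, and the next odd power cannot be added to that family.

The impossibility theorems concern classes of theories, and do not say that any particular familiar index is hard to analyze. We have located the exact degree threshold only for inequalities involving several profiles. For a single profile, and for leveling down, on the bounded scale, the least degree giving undecidability lies between $3$ and $50$ and remains open.
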